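# Minimax-Optimal Admission Control for Erlang–B Systems with General Service Times and Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax regret of learning-based admission control in an Erlang–B system with hidden departures. The service-time distribution is unknown and nonparametric, an admitted job earns a known function $r$ of its service time, and the dispatcher sees only the number of busy servers at arrival epochs. We give a single formula for the minimax regret, which interpolates between the $L^1$ norm and two weighted Fourier norms of $r$. For bounded load per server and long horizons, it is sharp up to constants that depend on neither the horizon nor the size of the system. With $n$ expected arrivals at rate $\lambda$, the regret has order $\sqrt n$ for Lipschitz rewards and $n^{2/3}(\lambda\log n)^{-1/3}$ for a deadline. The optimal policy modulates its admissions by sinusoids. Such probing cannot be replaced by a stopping rule: with at least $2\lambda$ servers and any non-affine reward, every policy that admits until a test stops it has regret of order at least $\sqrt{\lambda n}$.

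## 1 INTRODUCTION

Loss systems model cloud servers, parking lots and other shared resources that turn demand away when full. Their operators can often count the resources in use but cannot tell when a job left, or which job it was. Adler et al. [2022] formulated admission control under this restriction for the Erlang–B queue. Singh et al. [2026] found the optimal instance-dependent logarithmic regret when service is exponential and a job of duration $S$ earns $R-cS$. Their constant does not depend on the number of servers, and it is attained by admitting every job until a sequential test fires. They leave general service-time distributions and general rewards open.

Those two assumptions conceal the main difficulty of hidden departures. With exponential service, the identity of a departing job carries no information. With an affine reward, only the mean service time matters, and Little's law recovers it from the mean occupancy. Once both assumptions are dropped, the dispatcher needs the *shape* of the service-time distribution. A large system that admits all arrivals reveals little about this shape, because its steady-state departure rate equals its arrival rate for every distribution. The dispatcher must therefore design its admissions to be informative. We ask how fast it can learn, and how the answer depends on the reward and on the size of the system.

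**Contributions:** Let $\lambda$ be the arrival rate, $n$ the expected number of arrivals, and $v$ the non-Lipschitz part of the reward. Our main result is that the minimax regret has order

$$
\sqrt n+\inf_{v=v_0+v_1+v_2}\Big\{n\|v_0\|_1+\sqrt n\,\|W\hat v_1\|_1+\sqrt{\lambda n}\,\|W\hat v_2\|_2\Big\},
\qquad W(\omega)^2:=\frac{\omega^2/\lambda^2}{\log(1+\omega^2/\lambda^2)}. \tag{1}
$$

The weight $W$ is the cost of observing only at arrivals. The part $v_0$ is ignored, $v_1$ is learned from sinusoidally modulated bursts of jobs, and $v_2$ is learned by admitting one job at a time.

Section 2 proves the lower bound (Theorem 2.1) from a divergence inequality that holds for every adaptive policy. Section 3 gives a matching policy (Theorem 3.4), with no logarithmic gap. Section 4 shows that admitting until a test fires can lose a factor $\sqrt\lambda$, even for smooth rewards (Theorem 4.2). Unlike Singh et al. [2026], we take $\lambda$ to be known and do not identify leading constants.

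**Related Work:** Estimating a service-time distribution from anonymous departures goes back to Brown [1970], and Brillinger [1974] treated it by spectral methods. Goldenshluger [2016] proved upper bounds for queue-length data and, because the likelihood is intractable, a lower bound for a Gaussian surrogate. The closest estimation result is by Goldenshluger and Koops [2019], who give upper bounds under prescribed time-varying arrival rates, including sinusoids. These papers have infinitely many servers and no control. Here the input is chosen with feedback, and the lower bound holds in the queue itself. Pike-Burke et al. [2018] study bandits with anonymous feedback, but their learner observes sums of rewards. Our dispatcher observes no rewards.

With one server, the observations are interval-censored service times. The rate $(n\log n)^{-1/3}$ and the theory of smooth functionals for such data are due to Groeneboom and Wellner [1992], Birgé [1999] and Geskus and Groeneboom [1999]. The logarithm in $W$ has the same origin.

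We borrow several techniques: duality for linear functionals [Donoho and Liu, 1991], Krawtchouk expansions [Roos, 2000; see also Han and Niles-Weed, 2024], sinusoidal input design [Mehra, 1974], sampling frequencies in proportion to Fourier amplitude [Barron, 1993], and horizon-dependent confidence widths [Audibert and Bubeck, 2009].

### 1.1 PROBLEM FORMULATION

The model and notation are as follows.

1. Jobs arrive as a Poisson process of rate $\lambda\ge1$ at an initially empty system with $k\in\{1,2,\dots,\infty\}$ servers and no buffer. The horizon is $[0,T]$ with $T\ge1$, and $n:=\lambda T$.
2. Service times are i.i.d. and independent of the arrivals. Their density lies in $\mathcal G:=\{g: g(s)\le 2e^{-s/2}\text{ for } s\ge0\}$. This class contains every law with hazard rate in $[1/2,2]$, and all its members have mean below $5$.
3. An admitted job with service time $S$ earns $r(S)$. We write $\theta(g):=\int rg$.
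4. A policy knows $r,\lambda,k,T$ and may randomize. It observes the arrival times and the occupancy just before each arrival, and nothing else.
5. $A_T$ is the number of admissions in $[0,T]$, and $\bar A_g(T)$ is its mean under the policy that admits whenever there is room.
6. $\hat f(\omega):=\int f(s)e^{-i\omega s}ds$, and $\mathcal S$ is the space of real Schwartz functions. With $W$ as in (1), $\|f\|_{W,j}:=\|W\hat f\|_j$ for $j=1,2$.

The expected reward of a policy is $\theta(g)\mathbb E[A_T]$. Admitting whenever there is room maximizes $\mathbb E[A_T]$: if the $j$th admitted job has the same service time under all policies, induction on $j$ shows that this policy makes its $j$th admission first. A dispatcher who knows $g$ therefore uses this policy if $\theta(g)>0$ and rejects all jobs otherwise.

**Definition 1.1** (Minimax regret)**.**
$$
\mathrm{Reg}(\pi;g):=\theta(g)_+\bar A_g(T)-\theta(g)\,\mathbb E^\pi_g[A_T],\qquad \mathrm{Reg}^*:=\inf_\pi\sup_{g\in\mathcal G}\mathrm{Reg}(\pi;g).
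$$

**Assumption 1.2.** *The following conditions hold throughout.*

*(A1) $r=r_\circ+v$. Here $r_\circ$ is locally Lipschitz on $[0,\infty)$ with $|r_\circ'(s)|=O((1+s)^\beta)$ for some $\beta\ge0$, and $v$ is any bounded measurable function with compact support in $(0,\infty)$.*

*(A2) $r$ is not almost everywhere zero, and $\int_0^\infty r(s)e^{-s}ds=0$.*

*(A3) $\lambda\le\kappa k$ for a fixed $\kappa\ge1$.*

Condition (A2) says that exponential service breaks even at some rate, and uses that rate to fix the unit of time. For $r(s)=R-cs$, it is the threshold $c/R$ of Adler et al. [2022]. The upper bound also needs a long horizon:

$$\lambda\le T^{1-2\gamma}\quad\text{for a fixed, arbitrarily small }\gamma\in(0,1/2). \tag{H}$$

Constants $c,C$, and those implied by $\asymp$, may depend on $r,\kappa,\gamma$. They never depend on $\lambda,k,T,g$ or the policy.

**Definition 1.3** (Complexity of a reward)**.** *For real $f\in L^1(\mathbb R)$, let*
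$$
\Gamma(f):=\inf_{f_1,f_2\in\mathcal S}\Big\{n\|f-f_1-f_2\|_1+\sqrt n\,\|f_1\|_{W,1}+\sqrt{\lambda n}\,\|f_2\|_{W,2}\Big\}.
$$
*The complexity of $r$ is $\mathcal C:=\sqrt n+\Gamma(v)$.*

The map $\Gamma$ is a seminorm. The next lemma, proved in Appendix A.1, shows in particular that the order of $\mathcal C$ does not depend on the decomposition in (A1).

**Lemma 1.4.** *For $\chi\in C_c^\infty(\mathbb R)$ there is a constant $C_\chi$, unchanged by translating $\chi$, such that the following hold for $j=1,2$.*

*(a) $\|\chi f\|_{W,j}\le C_\chi\|f\|_{W,j}$, $\ \|\chi f\|_{W,2}\le C_\chi\|f\|_{W,1}$, and $\Gamma(\chi f)\le C_\chi\Gamma(f)$.*

*(b) $\|\chi\cos(\omega\,\cdot+\vartheta)\|_{W,j}\le C_\chi W(\omega)$ for all $\omega,\vartheta$.*

*(c) If $f$ is Lipschitz with compact support, then $\Gamma(f)\le C\sqrt n\,(\|f\|_2+\|f'\|_2)$.*

## 2 REGRET LOWER BOUND FOR ALL POLICIES

**Theorem 2.1** (Minimax lower bound)**.** *For all $T\ge1$, $\ \mathrm{Reg}^*\ge c\,\mathcal C$.*

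Together with Theorem 3.4, this gives $\mathrm{Reg}^*\asymp\mathcal C$ under (H). Appendix A.2 evaluates the formula in four regimes.

**Corollary 2.2.** *Suppose (H) holds and $n\ge3$.*

1. ***Lipschitz rewards.*** *If $v=0$, then $\mathrm{Reg}^*\asymp\sqrt n$.*
2. ***Deadlines.*** *If $r(s)=r_\circ(s)+R\,\mathbf 1\{s\le s_0\}$ with $R\ne0$ and $s_0>0$, then $\mathrm{Reg}^*\asymp n^{2/3}(\lambda\log n)^{-1/3}$.*
3. ***Oscillating rewards.*** *If $v(s)=\chi(s)\sum_{j\ge0}2^{-j\alpha}\cos(2^js)$ with $0<\alpha<1$ and $0\ne\chi\in C_c^\infty(0,\infty)$, then $\mathrm{Reg}^*\asymp\sqrt n+n(\lambda^2n\log n)^{-\alpha/2}$.*
4. ***Fixed systems.*** *For fixed $\lambda$ and $k$, $\mathrm{Reg}^*=O(\sqrt n)$ as $T\to\infty$ if and only if $\int|\hat v(\omega)|^2\,\omega^2/\log(2+|\omega|)\,d\omega<\infty$.*

Thus hidden departures cost only a constant factor for quadratic holding costs, discounted rewards and tardiness penalties, however large the system is. A deadline changes the exponent of $n$. Regimes 2 and 3 with $\alpha=2/3$ show that two rewards can have the same rate in every fixed system and still scale differently with its size.

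**Proof Strategy:** We perturb the break-even exponential law and bound the information that any policy can collect about the perturbation. The bound is dual to $\Gamma$, so the Hahn–Banach theorem supplies a hardest perturbation.

Fix $\eta>0$ and an integer $b>2\eta$, both depending only on $r$. Call $\psi$ *admissible* if it is supported in $[2\eta,b]$ and $\|\psi\|_\infty,\|\psi\|_1\le1/10$. Put $U(s):=\int_0^s\psi$. Let $g_\psi$ be the density with survival function $e^{-s}(1-U(s))$, so that
$$g_\psi=e^{-s}(1-U+\psi)\in\mathcal G.$$
By (A2) and Fubini's theorem,
$$
\theta(g_\psi)=\int\psi\rho,\qquad \rho(s):=r(s)e^{-s}-Z(s),\qquad Z(s):=\int_s^\infty r(y)e^{-y}dy. \tag{2}
$$
We have $e^s\rho=-(e^sZ)'$ and $r=e^sZ-(e^sZ)'$. Hence $\rho=0$ would make $r$ constant, which (A2) excludes. Similarly, $e^s\rho$ is constant only if $r$ is affine.

### SUPPORTING TECHNICAL LEMMAS

Let $\mathbb P^\pi_\psi$ be the law of the dispatcher's random seed and observations on $[0,T]$ under $g_\psi$. Define
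$$
\mathcal I(\psi):=\lambda\,\|\hat\psi/W\|_\infty^2+\|\hat\psi/W\|_2^2 .
$$

**Lemma 2.3** (Divergence bound for anonymous departures)**.** *For every admissible $\psi$, every $k$ and every policy $\pi$,*
$$D_{\rm KL}(\mathbb P^\pi_\psi\,\|\,\mathbb P^\pi_0)\le C\,T\,\mathcal I(\psi).$$

The proof is in Appendix B. A policy can admit about $\lambda$ jobs per unit time, but the factor $\lambda$ multiplies only the largest Fourier amplitude. The total energy of the perturbation counts once per unit time.

**Lemma 2.4** (Two-point reduction)**.** *There is $c_0>0$ with the following property. If $\psi$ is admissible and the laws of $A_T$ under $(\pi,g_\psi)$ and $(\pi,g_{-\psi})$ are within total variation $c_0$, then $\sup_g\mathrm{Reg}(\pi;g)\ge c\,n\,|\int\psi\rho|$.*

*Proof.* Let $V$ be the expected time during which the admit-if-room system is full. Then $\bar A_g(T)=\lambda(T-V)$ and $kV\le5\bar A_g(T)$, so $\bar A_g(T)\ge n/(1+5\kappa)$.

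Assume $\epsilon:=\int\psi\rho>0$. The regrets at $g_{\pm\psi}$ sum to
$$\epsilon\,\big(\bar A_{g_\psi}(T)-\mathbb E_\psi A_T+\mathbb E_{-\psi}A_T\big).$$
Since $\mathbb E A_T^2\le2n^2$, the Cauchy–Schwarz inequality gives $|\mathbb E_\psi A_T-\mathbb E_{-\psi}A_T|\le n\sqrt{8c_0}$. Take $c_0$ small. □

**Proof of Theorem 2.1.** Choose $\chi\in C_c^\infty(0,\infty)$ equal to $e^s$ on the support of $v$, and $\psi_1\in C_c^\infty(0,\infty)$ with $\int\psi_1\rho\ne0$. Let $[2\eta,b]$ contain both supports.

Suppose $\psi$ is supported in $[2\eta,b]$, with $\|\psi\|_\infty\le C$ and $T\mathcal I(\psi)\le C$. Apply Lemma 2.3 to a small constant multiple of $\pm\psi$. Pinsker's inequality and Lemma 2.4 then give
$$\mathrm{Reg}^*\ge c\,n\Big|\int\psi\rho\Big|. \tag{3}$$
Since $W\ge1$, we may take $\psi=\psi_1/\sqrt n$. This shows $\mathrm{Reg}^*\ge c\sqrt n$.

Next, $\Gamma\le n\|\cdot\|_1$. By the Hahn–Banach theorem there is $\phi$ with $\|\phi\|_\infty\le1$ such that
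$$
n\int v\phi=\Gamma(v),\qquad n\Big|\int f\phi\Big|\le\Gamma(f)\quad\text{for all real }f\in L^1.
$$
Put $\psi:=\chi\phi$. Taking $f=\chi\cos(\omega\,\cdot+\vartheta)$ and using Lemma 1.4(b) gives $|\hat\psi(\omega)|\le CW(\omega)/\sqrt n$. For $f\in\mathcal S$, Lemma 1.4(a) gives $|\int f\psi|\le C\|f\|_{W,2}/\sqrt T$, so $\|\hat\psi/W\|_2^2\le C/T$. Therefore $T\mathcal I(\psi)\le C$.

By (2), $\chi\rho-v$ is Lipschitz with compact support. Lemma 1.4(c) yields
$$n\int\psi\rho=n\int\phi\,\chi\rho\ge\Gamma(v)-C\sqrt n.$$
Combining (3) with $\mathrm{Reg}^*\ge c\sqrt n$ proves the theorem. □

## 3 FIXED HORIZON ACHIEVABILITY

The policy estimates $\theta(g)$ with increasing accuracy until its sign is clear. We first show how to read sums over departure times from occupancy counts. We then design admissions that turn such sums into estimates of $\theta(g)$.

### 3.1 READING DEPARTURES FROM COUNTS

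While exploring, the dispatcher labels each arrival a *tick* with probability $1/2$. It rejects all ticks, and within an experiment it never uses them to decide on admissions. The ticks thus form a Poisson process of rate $\lambda/2$ that is independent of the queue.

Write $\mathsf c(d)=(y,x)$ if time $d$ lies in the cell $(y,y+x]$ between consecutive ticks. The counts determine the number of departures in each cell. Hence $\sum_jF(\mathsf c(d_j))$, summed over departure times $d_j$, is observable for any $F$.

**Lemma 3.1** (Unbiased cell functions)**.** *Let $f$ be smooth and supported in a bounded interval $I$. There is a function $F_f(y,x)$, zero unless $x\le1/\lambda$ and $\mathrm{dist}(y,I)\le2$, such that*
$$
\mathbb E F_f(\mathsf c(d))=f(d)\ \text{ for a.e. }d,\qquad \int\mathbb E F_f(\mathsf c(d))^2\,\mathrm dd\le C\|f\|_{W,2}^2 .
$$

The proof is in Appendix C.1.

### 3.2 CODED BURSTS AND SOLO PROBES

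Fix a smooth partition of unity $\zeta_u=\zeta(\cdot-u)$, $u\in\mathbb Z$, with $\zeta\ge0$ supported in $[-1,1]$. We estimate the contribution of each piece $\zeta_lr$ separately.

Let $h\in L^1$ be supported in $[l-1,l+1]$, where $l\ge0$ is an integer, and let $M>\Gamma(h)$. Write $h=h_0+h_1+h_2$ with $h_1,h_2\in\mathcal S$ and
$$n\|h_0\|_1+\sqrt n\,\|h_1\|_{W,1}+\sqrt{\lambda n}\,\|h_2\|_{W,2}\le M. \tag{4}$$
Put $K:=\|h_1\|_{W,1}/2\pi$ and $\varphi:=\arg\hat h_1$. Let $\Omega$ have density $W|\hat h_1|/(2\pi K)$, with $\Omega=0$ if $K=0$. Fourier inversion gives
$$h_1(s)=K\,\mathbb E\big[\cos(\Omega s+\varphi(\Omega))/W(\Omega)\big]. \tag{5}$$

Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ on $[l-1,l+2]$ and supported in $[l-2,l+3]$. Put $\bar\chi(s):=\int_0^1\chi(a+s)\,da$, so that $\bar\chi h=h$. Finally, set $L:=l+12$ and $\lambda_0:=\min(\lambda,k)/12\asymp\lambda$.

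To *clear* the system means to reject until a non-tick arrival finds it empty, and then for two more time units.

---

**Algorithm 1** Experiment of size $t$ for $h$, started from an empty system

1. **Initialize.** Reject for one time unit, then reset time to $0$. Draw the *code* $(\Omega_i,\Theta_i)_{0\le i<t}$, all independent, with $\Omega_i\sim\Omega$ and $\Theta_i$ uniform on $[0,2\pi]$. Define $f:=\sum_if_i$, where
$$f_i(d):=\frac{2K}{\lambda_0t}\,\chi(d-iL)\,\frac{\cos(\Omega_id+\Theta_i+\varphi(\Omega_i))}{W(\Omega_i)}.$$
2. **Coded bursts.** During each interval $[iL,iL+1)$, thin the non-tick arrivals to a process of *candidates* with intensity $\lambda_0(1+\cos(\Omega_ia+\Theta_i))$ at time $a$. Admit candidates when there is room, and reject all other arrivals. After the last burst, clear.
3. **Residual.** With $a_j,d_j$ the admission and departure times of these jobs, set
$$Y:=\sum_{i,j}F_{f_i}(\mathsf c(d_j)),\qquad \tilde h(s):=\sum_jf(a_j+s),\qquad h^\sharp:=\bar\chi h_1+\bar\chi h_2-\tilde h .$$
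4. **Solo probes.** Repeat $t$ times: admit the next non-tick arrival, then clear. For each probe, evaluate $\sum_{u\ge0}F_{\zeta_uh^\sharp}$ at its departure cell, measuring time from its admission. Let $Y^\sharp$ be the average.
5. **Output** $Y+Y^\sharp$.

---

The statistic $Y$ estimates $\int\tilde hg$ without matching departures to admissions. The function $\tilde h$ differs from the target $\bar\chi h_1$ because of blocking and sampling. The dispatcher knows $\tilde h$ exactly, however, so the solo probes can correct the difference.

**Lemma 3.2** (Accuracy of one experiment)**.** *Suppose (H) holds, $1\le t\le T$ and $g\in\mathcal G$. Algorithm 1 estimates $\int hg$ with root-mean-square error at most*
$$Ce^{-l/4}\,\frac Mn\,(T/t)^{1-\gamma}.$$
*Its duration is at least $2t$ and has mean at most $C((l+1)t+\log 2\lambda)$.*

The proof is in Appendix C.2.

Extend $r$ to negative arguments by the constant $r_\circ(0)$. By Lemma 1.4, $\Gamma(\zeta_lr)<M_l:=C(1+l)^{\beta+1}\mathcal C$. A *run of size $t$* performs Algorithm 1 for each $h=\zeta_lr$ with $0\le l\le\lceil2\log n\rceil$, using $M_l$ and size $\lceil t/(l+1)^3\rceil$, and adds the outputs.

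The omitted pieces contribute at most $C/\sqrt n$ to $\theta(g)$. Summing Lemma 3.2 over $l$ shows that a run has mean duration at most $C(t+\log^22n)$. Its root-mean-square error for $\theta(g)$ is at most
$$\varepsilon(t):=C_1\frac{\mathcal C}{n}\,(T/t)^{1-\gamma}$$
for a suitable constant $C_1$.

### 3.3 THE POLICY AND ITS REGRET

**Definition 3.3** (Policy $\pi^{\rm probe}$)**.** *Let $m:=\lceil1/\gamma\rceil$, $\varepsilon_j:=\varepsilon(2^j)$ and $b_j:=\varepsilon_j(T/2^j)^{\gamma/2}$. In epoch $j=0,1,\dots$, perform $2m-1$ runs of size $2^j$ and let $\hat\theta_j$ be their median. At the first epoch with $|\hat\theta_j|>b_j$, commit for the rest of the horizon: admit whenever there is room if $\hat\theta_j>0$, and reject all jobs otherwise.*

**Theorem 3.4** (Matching upper bound)**.** *Under (H), $\ \sup_{g\in\mathcal G}\mathrm{Reg}(\pi^{\rm probe};g)\le C\,\mathcal C$.*

**Proof Strategy:** The widths $b_j$ make both the exploration cost and the cost of a wrong commitment geometric series in $j$. No logarithm is lost in summing them.

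**Proof of Theorem 3.4.** Write $\theta=\theta(g)$, and let $\tau$ be the commitment time. The system is empty at $\tau$, and $\bar A_g$ is $\lambda$-Lipschitz. Hence, for either sign of $\theta$,
$$\mathrm{Reg}(\pi^{\rm probe};g)\le\lambda|\theta|\,\mathbb E[\tau\wedge T]+n|\theta|\,\mathbb P(\text{wrong commitment before }T). \tag{6}$$
Only epochs $j\le J:=\lfloor\log_2T\rfloor$ can start before $T$. Runs are independent, so Chebyshev's inequality gives
$$\mathbb P(|\hat\theta_j-\theta|\ge z)\le4^m(\varepsilon_j/z)^{2m}.$$

A wrong commitment in epoch $j$ requires an error of at least $b_j+|\theta|$. The second term of (6) is therefore at most
$$
4^mn\sum_{j\le J}\varepsilon_j(\varepsilon_j/b_j)^{2m-1}\le C\,\mathcal C\sum_{j\le J}(2^j/T)^{\gamma/2}\le C\,\mathcal C .
$$

Epoch $j\ge1$ starts only if $|\hat\theta_{j-1}|\le b_{j-1}$, and
$$|\theta|\,\mathbb P(|\hat\theta_{j-1}|\le b_{j-1})\le b_{j-1}+\mathbb E|\hat\theta_{j-1}-\theta|\le Cb_{j-1}.$$
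Also $|\theta|\le C$. The first term of (6) is thus at most
$$
C\lambda\sum_{j=1}^J2^jb_{j-1}+C\lambda(J+1)\log^2(2n).
$$
The first summand is at most $C\mathcal C\sum_{j\le J}(2^j/T)^{\gamma/2}\le C\mathcal C$. By (H), $\lambda\le T^{-\gamma}\sqrt n$ and $n\le T^2$, so the second is at most $C\sqrt n$. □

**Remark 3.5.** Some condition on the horizon is necessary. The laws $g_{\pm\psi}$ cannot be distinguished before time $2\eta$, so $\mathrm{Reg}^*\ge c\lambda$ when $k=\infty$. This is of larger order than $\sqrt n$ when $T\ll\lambda$.

## 4 NECESSITY OF PROBING

This section shows that the policy structure that is optimal for exponential service and affine rewards does not carry over.

**Definition 4.1** (Admit-first policy)**.** *A policy is admit-first if it admits whenever there is room up to a stopping time of its observations and random seed, and rejects all later arrivals.*

The fixed-horizon policy of Singh et al. [2026] has this form. The next bound holds for any choice of stopping rule.

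**Theorem 4.2.** *Suppose $r$ is not almost everywhere equal to an affine function, $k\ge2\lambda$ and $T\ge\lambda$. Every admit-first policy $\pi$ satisfies $\sup_{g\in\mathcal G}\mathrm{Reg}(\pi;g)\ge c\sqrt{\lambda n}$.*

Under (H), such a policy therefore loses a factor of order at least $\sqrt\lambda$ to $\pi^{\rm probe}$ for every non-affine reward with $v=0$.

**Lemma 4.3** (Information without probing)**.** *Let $\pi^+$ admit whenever there is room, and let $k\ge2\lambda$. If $\psi$ is admissible and $\int\psi(s)e^{-s}ds=0$, then*
$$D_{\rm KL}(\mathbb P^{\pi^+}_\psi\,\|\,\mathbb P^{\pi^+}_0)\le C(T+\lambda)\|\psi\|_\infty^2.$$

The condition on $\psi$ says that $g_\psi$ has mean $1$. The proof is in Appendix B.3.

**Proof of Theorem 4.2.** By the discussion after (2), $\rho$ is not a multiple of $e^{-s}$. So there is $\psi_1\in C_c^\infty(0,\infty)$ with $\int\psi_1e^{-s}=0$ and $\int\psi_1\rho\ne0$. Let $[2\eta,b]$ contain its support, and take $\psi=\epsilon\psi_1/\sqrt T$ for a small constant $\epsilon$.

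By Lemma 4.3 and Pinsker's inequality, $\mathbb P^{\pi^+}_{\psi}$ and $\mathbb P^{\pi^+}_{-\psi}$ are within total variation $c_0$. Under an admit-first policy, $A_T$ is a function of the seed and the observations of $\pi^+$. Lemma 2.4 gives regret at least $cn/\sqrt T=c\sqrt{\lambda n}$. □

## 5 CONCLUSION AND FUTURE WORK

Formula (1) gives the minimax regret of admission control with hidden departures for nonparametric service times and a broad class of rewards, uniformly in the size of the system. Two experiments, sinusoidal bursts and solo probes, suffice to attain it. Open cases include horizons that violate (H), unbounded load per server, and an unknown arrival rate. It would also be useful to treat several job classes that share one occupancy counter.

## A PROPERTIES OF THE COMPLEXITY

The weight $W$ increases with $|\omega|$. It satisfies $1\le W^2\le1+\omega^2/\lambda^2$, and $W(y\omega)\le yW(\omega)$ for $y\ge1$. Since $|\omega+\xi|\le(1+|\xi|)\max(|\omega|,\lambda)$, it follows that
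$$W(\omega+\xi)\le2(1+|\xi|)\,W(\omega). \tag{A.1}$$

Fix a smooth even cutoff $e_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For compactly supported $f$, let $f^{(y)}\in\mathcal S$ have Fourier transform $\hat f(\omega)e_0(\omega/y)$. Then $f^{(y)}\to f$ in $L^1$ as $y\to\infty$.

### A.1 PROOF OF LEMMA 1.4

By (A.1), $W|\widehat{\chi f}|\le\big(W|\hat f|\big)*\big((1+|\cdot|)|\hat\chi|\big)$, so Young's inequality gives (a). Part (b) follows directly from (A.1).

For (c), take $f_1=f^{(\lambda)}$ and $f_2=f^{(y)}-f^{(\lambda)}$, and let $y\to\infty$. We have
$$\|f_1\|_{W,1}\le C\|\hat f\|_1\le C(\|f\|_2+\|f'\|_2),\qquad \|f_2\|_{W,2}\le C\|f'\|_2/\lambda. \qquad\square$$

### A.2 PROOF OF COROLLARY 2.2

Part 1 is immediate. For the lower bounds in parts 2 and 3, Parseval's identity gives
$$\|\phi\|_\infty\le C\ \text{ and }\ T\mathcal I(\phi)\le C\quad\Longrightarrow\quad\Gamma(v)\ge cn\Big|\int v\phi\Big|. \tag{A.2}$$

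*Part 2.* We may take $v=R\chi\mathbf 1\{s\le s_0\}$, where $\chi\in C_c^\infty(0,\infty)$ equals $1$ near $s_0$. Then $|\hat v|\le C/(1+|\omega|)$. Let $y:=(\lambda n\log n)^{1/3}$. By (H), $y/\lambda\ge n^{c}$. With $v_1=v^{(\lambda)}$ and $v_2=v^{(y)}-v^{(\lambda)}$,
$$
\|v-v^{(y)}\|_1\le\frac Cy,\qquad\|v_1\|_{W,1}\le C\log2\lambda,\qquad\|v_2\|_{W,2}^2\le\frac{Cy}{\lambda^2\log n}.
$$
Hence $\mathcal C\le C(n/y+\sqrt n\log2\lambda)\le Cn/y$, again by (H).

Conversely, take $\phi(s)=\phi_1(y(s-s_0))$, where $\phi_1$ is a smooth odd function with small support and $\int_{-\infty}^0\phi_1\ne0$. Then $|\int v\phi|\ge c/y$. Since $\hat\phi_1(0)=0$,
$$|\hat\phi(\omega)|/W(\omega)\le\frac{C\lambda\sqrt{\log n}}{y^2\,(1+|\omega|/y)}.$$
Thus $\mathcal I(\phi)\le C\lambda^2y^{-3}\log n=C/T$, and (A.2) gives $\Gamma(v)\ge cn/y$.

*Part 3.* Choose $y=2^J\asymp\lambda\sqrt{n\log n}$, with $J$ larger than a suitable constant. Then $W(y)\asymp\sqrt n$. Let $v_1$ be the part of the series with $j\le J$. Lemma 1.4(b) gives $\|v_1\|_{W,1}\le C(1+y^{-\alpha}W(y))$, and $\|v-v_1\|_1\le Cy^{-\alpha}$. So $\Gamma(v)\le C(\sqrt n+ny^{-\alpha})$.

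Conversely, take $\phi=\chi\cos(y\,\cdot)$. By (A.1), $\mathcal I(\phi)\le C\lambda/W(y)^2\le C/T$. Also $\int v\phi=\frac12y^{-\alpha}\int\chi^2+O(1/y)$. Apply (A.2).

*Part 4.* For fixed $\lambda$, the stated condition is $\|v\|_{W,2}<\infty$. If it holds, take $v_2=v^{(y)}$ and let $y\to\infty$.

Conversely, suppose $\Gamma(v)=O(\sqrt n)$, and let $\chi\in C_c^\infty$ equal $1$ on the support of $v$. Near-optimal decompositions satisfy $\chi(v_1+v_2)\to v$ in $L^1$. By Lemma 1.4(a), $\|\chi(v_1+v_2)\|_{W,2}$ stays bounded. Fatou's lemma gives $\|v\|_{W,2}<\infty$. □

## B PROOFS OF THE DIVERGENCE BOUNDS

### B.1 SUPPORTING TECHNICAL LEMMAS

**Lemma B.1** (Counts of unlabeled departures)**.** *Let $Q$ be the law of a sum of $N\ge1$ independent Bernoulli variables with means $p_i=p+\delta_i$. Put $q=1-p$ and suppose $|\delta_i|\le pq/3$. Then*
$$D_{\rm KL}(Q\,\|\,\mathrm{Bin}(N,p))\le5\,\frac{(\sum_i\delta_i)^2+\sum_i\delta_i^2}{Npq}.$$

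*Proof.* Let $\bar p$ be the average of the $p_i$, and $\bar q=1-\bar p$. The log-likelihood ratio of two binomials is affine. So the divergence equals
$$D_{\rm KL}(Q\|\mathrm{Bin}(N,\bar p))+D_{\rm KL}(\mathrm{Bin}(N,\bar p)\|\mathrm{Bin}(N,p)).$$
The second term is at most $(\sum\delta_i)^2/(Npq)$.

For the first term, put $z_i=(p_i-\bar p)/\sqrt{\bar p\bar q}$ and $\sigma^2=\sum z_i^2/N$. Since $\bar p\bar q\ge2pq/3$,
$$\sigma^2\le\frac{3\sum\delta_i^2}{2Npq}\le\frac1{24}.$$
Relative to i.i.d. Bernoulli$(\bar p)$ variables with standardized versions $\xi_i$, the joint likelihood ratio is $\prod(1+z_i\xi_i)$. Conditioning on the sum symmetrizes it to $\sum_je_j(z)e_j(\xi)/\binom Nj$, where $e_j$ is the elementary symmetric polynomial. By orthogonality and $e_1(z)=0$,
$$\chi^2(Q\,\|\,\mathrm{Bin}(N,\bar p))=\sum_{j\ge2}e_j(z)^2\Big/\binom Nj .$$
Since $\sum z_i=0$, we have $\prod|1+wz_i|^2\le\exp(|w|^2N\sigma^2)$ for complex $w$. Cauchy's estimate gives
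$$e_j(z)^2\le(eN\sigma^2/j)^j\le\binom Nj(e\sigma^2)^j.$$
The first term is therefore at most $\sum_{j\ge2}(e\sigma^2)^j\le e\sigma^2$. □

**Lemma B.2.** *If $f$ is square-integrable, Hilbert-space valued and compactly supported in $[0,\infty)$, then*
$$\int_0^\infty\Big\|\int_0^yf\Big\|^2e^{-y/2}dy\le C\int\frac{\|\hat f(\xi)\|^2}{1+\xi^2}\,d\xi .$$

*Proof.* With $f_1=f*\mathbf 1_{[0,1]}$, we have $\int_0^yf=\sum_{m\ge0}f_1(y-m)$. The square root of the left side is at most $\sum_me^{-m/4}\|f_1\|_2$. Apply Plancherel's identity. □

The next lemma handles feedback.

**Lemma B.3** (Adaptive selection)**.** *Consider Poisson points of rate $\lambda$ on a bounded interval, with i.i.d. marks $S$. A point at $a$ is selected if $u(a)=1$, where $u$ is $\{0,1\}$-valued and predictable for a filtration in which the marked process is Poisson. Let $V_{a,S}$ be deterministic vectors in a real separable Hilbert space such that*
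$$\|V_{a,S}\|^2\le\sigma^2,\qquad\lambda\int\mathbb E_S\langle z,V_{a,S}\rangle^2da\le\sigma^2\|z\|^2\quad\text{for all }z. \tag{B.1}$$
*Let $A'$ count the selected points whose mark lies in a fixed set of probability at least $p_0>0$. Then, with sums over selected points,*
$$\mathbb E\,\frac{\|\sum V\|^2+\sum\|V\|^2}{1+A'}\le C(p_0)\,\sigma^2 .$$

*Proof.* Let $A$ be the number of selected points and $\Lambda=\lambda\int u$. Write $\sum V=\bar V+M$, where $\bar V=\lambda\int u(a)\,\mathbb E_SV_{a,S}\,da$ and $M$ is the terminal value of a martingale $(M_y)$. By Cauchy–Schwarz and (B.1), $\|\bar V\|^2\le\sigma^2\Lambda$.

We also have $\|M\|^2=\sum\|V\|^2+Q$, where $Q$ is the terminal value of the martingale $Q_y=2\int^y\langle M_{a-},dM_a\rangle$. The numerator in the lemma is thus at most
$$2\sigma^2\Lambda+3\sigma^2A+2|Q|. \tag{B.2}$$

Let $y_m$ be the time of the $m$th selection, or the end of the interval if there are fewer. For fixed $(a,S)$, the process $y\mapsto\langle M_{y\wedge y_m},V_{a,S}\rangle^2$ is a submartingale. The Itô isometry and (B.1) give
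$$
\mathbb EQ_{y_m}^2\le4\lambda\int\mathbb E_S\,\mathbb E\langle M_{a\wedge y_m},V_{a,S}\rangle^2da\le4\lambda\int\mathbb E_S\,\mathbb E\langle M_{y_m},V_{a,S}\rangle^2da\le4\sigma^2\,\mathbb E\|M_{y_m}\|^2\le4\sigma^4m.
$$
On $\{2^j\le1+A<2^{j+1}\}$ we have $Q=Q_{y_{2^{j+1}}}$. Summing over $j\ge0$ yields
$$\mathbb E[Q^2/(1+A)^2]\le16\sigma^4. \tag{B.3}$$

Choose $\epsilon=\epsilon(p_0)>0$ with $\epsilon+e^\epsilon(1-p_0+p_0/e)\le1$. The running version of $\exp(\epsilon(A+\Lambda)-A')$ is then a supermartingale. So $\epsilon(A+\Lambda)\le A'+E$ for some $E\ge0$ with $\mathbb P(E>y)\le e^{-y}$. In particular, $(1+A+\Lambda)/(1+A')$ has second moment at most $C(p_0)$. Combining this with (B.2) and (B.3) by Cauchy–Schwarz proves the lemma. □

### B.2 PROOF OF LEMMA 2.3

Condition on the random seed, so that the policy is deterministic. All expectations are under $g_\psi$.

**Step 1: One inter-arrival time.** Suppose $N$ jobs with ages $s_1,\dots,s_N$ are in service just after an arrival, and the next arrival comes $x$ time units later. Put $p=1-e^{-x}$ and $q=e^{-x}$.

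Under $g_0$, the number of departures is $\mathrm{Bin}(N,p)$ whatever the ages are. Under $g_\psi$, given the full labeled past, the jobs leave independently with probabilities $p+q\,\Delta(s_i,x)$, where
$$\Delta(s,x):=\frac{D(s,x)}{1-U(s)},\qquad D(s,x):=U(s+x)-U(s).$$
Admissibility gives $|\Delta|\le\min(x,1)/9\le p/3$. Also $q/p\le1/x$.

The dispatcher does not know the ages, so its predictive law under $g_\psi$ is a mixture over them. By convexity and Lemma B.1, this step contributes to the chain rule at most the expectation of
$$\frac5x\cdot\frac{(\sum_i\Delta(s_i,x))^2+\sum_i\Delta(s_i,x)^2}{N}, \tag{B.4}$$
with $0/0:=0$. Now sum over the arrivals in $[0,T]$ by the compensation formula. The total divergence is at most five times the expected integral of the second fraction in (B.4) against $dt\,\nu(dx)$, where
$$\nu(dx):=\lambda^2e^{-\lambda x}\,dx/x .$$
The jobs in that fraction are those in the set $\mathcal J_t$ in service just before $t$, and possibly one new job of age $0$.

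**Step 2: Long gaps.** For $x>\eta$, bound the fraction by $2\sum_i\Delta(s_i,x)^2$ and use $\nu(dx)\le C\lambda^{-1}e^{-x/2}dx$. Admitted jobs are a subset of the arrivals, so these gaps contribute at most
$$
CT\int_0^\infty\Big(\int D(s,x)^2ds+U(x)^2\Big)e^{-x/2}dx\le CT\int\frac{|\hat\psi(\omega)|^2}{1+\omega^2}d\omega\le CT\|\hat\psi/W\|_2^2 .
$$
The first inequality uses Plancherel's identity, the bound $|e^{i\omega x}-1|^2/\omega^2\le(4+x^2)/(1+\omega^2)$, and Lemma B.2.

**Step 3: Short gaps.** Regard $D(s)=D(s,\cdot)$ and $\Delta(s)=\Delta(s,\cdot)$ as elements of $\mathbb H:=L^2((0,\eta],\nu)$. They vanish unless $s\in[\eta,b]$, so a new job only increases the denominator. We obtain
$$
D_{\rm KL}(\mathbb P^\pi_\psi\|\mathbb P^\pi_0)\le CT\|\hat\psi/W\|_2^2+5\int_0^T\mathbb E\,\Xi_t\,dt, \tag{B.5}
$$
where, with $a_i$ the admission times,
$$
\Xi_t:=\frac{\|\sum_{i\in\mathcal J_t}\Delta(t-a_i)\|^2+\sum_{i\in\mathcal J_t}\|\Delta(t-a_i)\|^2}{|\mathcal J_t|}.
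$$
The weight $W$ enters through
$$
\|\hat D(\omega)\|_{\mathbb H}^2\le|\hat\psi(\omega)|^2\int_0^\infty\frac{2(1-\cos\omega x)}{\omega^2}\,\nu(dx)=\frac{|\hat\psi(\omega)|^2}{W(\omega)^2}. \tag{B.6}
$$

In $L^2(\mathbb R;\mathbb H)$, define $V_{a,S}(t):=\Delta(t-a)\mathbf 1\{t-a<S\}$. We verify (B.1) with $\sigma^2=C\mathcal I(\psi)$. The first condition follows from (B.6) and Plancherel's identity.

For the second, put $\Pi(y)=\int_0^ye^{-i\omega s}D(s)\,ds$. Then $\hat V_{0,S}(\omega)=\int_0^Sd\Pi/(1-U)$, and integration by parts gives
$$\|\hat V_{0,S}(\omega)\|\le C\|\Pi(S)\|+C\int_0^b\|\Pi(y)\|\,dy.$$
By $g_\psi\le2e^{-s/2}$, Lemma B.2 and (B.6),
$$
\mathbb E_S\|\hat V_{0,S}(\omega)\|^2\le C\int\frac{\|\hat D(\omega+\xi)\|^2}{1+\xi^2}d\xi\le C\|\hat\psi/W\|_\infty^2 .
$$
The Fourier transform of $a\mapsto\langle z,V_{a,S}\rangle$ has modulus at most $\|\hat z(\omega)\|\,\|\hat V_{0,S}(\omega)\|$. Plancherel's identity now gives the second condition.

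**Step 4: Summing over time.** Fix a block $[t_0,t_0+\eta)$. During this block, only jobs admitted in the window $[t_0-b,t_0)\cap[0,\infty)$ contribute to the numerator of $\Xi_t$. Let $A'$ count those among them with service time above $b+\eta$. These stay in service throughout the block, so $|\mathcal J_t|\ge(1+A')/2$ whenever $\mathcal J_t\ne\emptyset$. Therefore
$$\int_{t_0}^{t_0+\eta}\Xi_t\,dt\le2\,\frac{\|\sum V_{a_i,S_i}\|^2+\sum\|V_{a_i,S_i}\|^2}{1+A'},$$
with sums over the jobs admitted in the window.

Use the filtration that reveals each service time when its job arrives. Whether the policy would admit an arrival at time $a$ is predictable in this filtration. Lemma B.3, with $p_0=0.9e^{-b-\eta}$, gives
$$\int_{t_0}^{t_0+\eta}\mathbb E\,\Xi_t\,dt\le C\,\mathcal I(\psi). \tag{B.7}$$
Summing over $\lceil T/\eta\rceil$ blocks in (B.5) completes the proof. □

### B.3 PROOF OF LEMMA 4.3

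Let $\epsilon=\|\psi\|_\infty$. Then $\|\hat\psi/W\|_2\le C\epsilon$, $\mathcal I(\psi)\le C\lambda\epsilon^2$ and $\|\Delta(s)\|\le C\epsilon$. By (B.5) and (B.7), it suffices to show $\mathbb E\,\Xi_t\le C\epsilon^2$ for $t\ge b$.

Couple the system with an infinite-server queue that has the same arrivals and service times. Let $\mathcal J_t^\infty$ be its set of jobs in service. Their ages form a Poisson process of intensity $\lambda e^{-s}(1-U(s))$ on $[0,t]$. For $x\le\eta$,
$$\mathbb E\sum_{\mathcal J_t^\infty}\Delta(t-a_i,x)=\lambda\int e^{-s}D(s,x)\,ds=\lambda(e^x-1)\int\psi(s)e^{-s}ds=0 .$$
Hence $\mathbb E\|\sum_{\mathcal J_t^\infty}\Delta(t-a_i)\|^2\le C\lambda\epsilon^2$.

In any unit interval, at most $(X-k)_+$ arrivals are blocked, where $X$ is the infinite-server occupancy at its start plus the number of arrivals in it. Since $g_\psi$ has mean $1$, $X$ is Poisson with mean at most $2\lambda\le k$. So the number $B$ of arrivals blocked in $[t-b,t)$ satisfies $\mathbb EB^2\le C\lambda$. Among jobs of age at most $b$, the two systems differ by at most $B$ jobs. Thus $\mathbb E\|\sum_{\mathcal J_t}\Delta(t-a_i)\|^2\le C\lambda\epsilon^2$ as well.

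The event $\{|\mathcal J_t|\ge\lambda/4\}$ therefore contributes at most $C\epsilon^2$ to $\mathbb E\,\Xi_t$. On its complement, $\Xi_t\le C\lambda\epsilon^2$. Finally, $|\mathcal J_t|\ge X'-B$, where $X'$ counts the jobs of age at most $1$ in $\mathcal J_t^\infty$ and is Poisson with mean in $[\lambda/2,\lambda]$. By Chebyshev's inequality, the complement has probability at most $C/\lambda$. □

## C PROOFS OF RESULTS USED IN SECTION 3

### C.1 PROOF OF LEMMA 3.1

Let $\mu(dy,dx)=\lambda^2\,dy\,dx/x$ on $\mathbb R\times(0,1/\lambda]$. For $\phi\in L^2(\mathbb R)$, put $J\phi(y,x)=\int_y^{y+x}\phi$. Since $\int_0^z(1-\cos y)\,dy/y\asymp\log(1+z^2)$, Plancherel's identity gives
$$\|J\phi\|_{L^2(\mu)}\asymp\|\hat\phi/W\|_2 .$$

Let $\chi(s)=(1-\mathrm{dist}(s,I))_+$ and $E=\{(y,x):\mathrm{dist}(y,I)\le2\}$. The function $J(\chi\phi)$ vanishes off $E$, and
$$J(\chi\phi)(y,x)=\chi(y+x)\,J\phi(y,x)-\int_0^x\chi'(y+z)\,J\phi(y,z)\,dz .$$
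Since $x\le1$, Cauchy–Schwarz gives $\|J(\chi\phi)\|_{L^2(\mu)}\le2\|\mathbf 1_EJ\phi\|_{L^2(\mu)}$. Hence
$$\Big|\int f\phi\Big|=\Big|\int f\chi\phi\Big|\le C\|f\|_{W,2}\,\|\mathbf 1_EJ\phi\|_{L^2(\mu)} .$$

By the Riesz representation theorem, there is $G\in L^2(E,\mu)$ with $\|G\|\le C\|f\|_{W,2}$ and $\int f\phi=\int G\,J\phi\,d\mu$ for all $\phi$. Take the $G$ of least norm. It is linear and continuous in $f$, so it can be chosen measurably when $f$ is random. Set $F_f:=4e^{\lambda x/2}G/x$.

The cell $\mathsf c(d)$ has density $(\lambda^2/4)e^{-\lambda x/2}$ on $\{y<d\le y+x\}$. By Fubini's theorem,
$$\int\phi(d)\,\mathbb EF_f(\mathsf c(d))\,\mathrm dd=\int G\,J\phi\,d\mu=\int f\phi,$$
which proves unbiasedness. Likewise, $\int\mathbb EF_f(\mathsf c(d))^2\,\mathrm dd=\int4e^{\lambda x/2}G^2d\mu\le7\|G\|^2$. □

### C.2 PROOF OF LEMMA 3.2

Each value $F(\mathsf c(d))$ depends only on the ticks within $1/\lambda\le1$ of $d$. The waiting periods in Algorithm 1 ensure that these ticks are observed, and that different solo probes use disjoint sets of ticks. Since $h=\bar\chi h$, the error is
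$$
\Big(Y-\int\tilde hg\Big)+\Big(Y^\sharp-\int h^\sharp g\Big)-\int\bar\chi h_0g. \tag{C.1}
$$
The last term has absolute value at most $Ce^{-l/2}\|h_0\|_1$. By Lemma 1.4(b),
$$\|f_i\|_{W,2}\le CK/(\lambda t). \tag{C.2}$$

**Step 1: Noise in the bursts.** Give every candidate a service time, whether or not it is admitted. Given the code, the resulting potential departure times form a Poisson process of intensity at most $\lambda$.

The functions $f_i$ and $d\mapsto F_{f_i}(\mathsf c(d))$ are supported in the disjoint intervals $I_i=iL+[l-4,l+6]$. Only bursts $i'\le i$ start before the end of $I_i$. Since $g\le2e^{-s/2}$, the intensity of potential departures on $\bigcup_iI_i$ is at most $C\lambda e^{-l/2}$.

The admission of a candidate does not depend on its own service time. Hence $\sum_jf(d_j)-\int\tilde hg$ is a sum of martingale differences. Given the code, its second moment is at most
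$$C\lambda e^{-l/2}\sum_i\|f_i\|_2^2.$$

Now condition on the code and the entire queue, so that only the ticks are random. Then $Y$ has mean $\sum_jf(d_j)$, and terms with $|d_j-d_{j'}|>2/\lambda$ are independent. With $w(d)=\sum_i\mathbb EF_{f_i}(\mathsf c(d))^2$, the conditional variance is at most
$$\sum_jw(d_j)\,\#\{j':|d_j-d_{j'}|\le2/\lambda\}.$$
This sum only increases if all potential departures are included. By the Mecke formula, its mean given the code is at most $C\lambda e^{-l/2}\int w$. Lemma 3.1 and (C.2) therefore give
$$\mathbb E\Big(Y-\int\tilde hg\Big)^2\le Ce^{-l/2}\frac{K^2}{\lambda t}. \tag{C.3}$$

**Step 2: Size of the residual.** Define the Hilbert seminorm
$$\|\phi\|_*^2:=\sum_{u\ge0}e^{-u/2}\|\zeta_u\phi\|_{W,2}^2.$$
For $a$ in burst $i'$, the function $f_i(a+\cdot)$ is supported in $(i-i')L+[l-3,l+3]$. Put $K':=e^{-l/4}K$. By (C.2) and Lemma 1.4(a),
$$\|f_i(a+\cdot)\|_*\le\frac{CK'}{\lambda t}e^{-(i-i')}\mathbf 1\{i\ge i'\},\qquad\|f(a+\cdot)\|_*\le\frac{CK'}{\lambda t}. \tag{C.4}$$
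Let $H(s):=\sum f(a+s)$, summed over all candidates, and let $\bar H$ be its conditional mean given the code. We compare $\tilde h$, $H$, $\bar H$ and $\bar\chi h_1$ in turn.

*Blocking.* Let $X_i$ count the candidates of burst $i$, together with the earlier candidates whose potential departure is after $iL$. At most $(X_i-k)_+$ candidates are blocked in burst $i$. Given the code, $X_i$ is Poisson with mean at most $2\lambda_0+10\lambda_0\le k$, so $\mathbb E(X_i-k)_+^2\le12\lambda_0$. The total number blocked thus has second moment at most $12\lambda_0t^2$. By (C.4),
$$\mathbb E\|\tilde h-H\|_*^2\le CK'^2/\lambda .$$

*Arrivals.* The variance formula for Poisson sums and (C.4) give
$$\mathbb E\|H-\bar H\|_*^2\le CK'^2/(\lambda t).$$

*Code.* We have $\bar H=\sum_{i,i'}H_{ii'}$, where
$$H_{ii'}(s)=\int_{i'L}^{i'L+1}\lambda_0\big(1+\cos(\Omega_{i'}a+\Theta_{i'})\big)f_i(a+s)\,da .$$
Averaging over $\Theta_i$ shows that $\mathbb EH_{ii'}=0$ for $i\ne i'$. Together with (5), it also gives
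$$\mathbb EH_{ii}(s)=\frac Kt\,\bar\chi(s)\,\mathbb E\frac{\cos(\Omega s+\varphi(\Omega))}{W(\Omega)}=\frac{\bar\chi(s)h_1(s)}t .$$
So $\mathbb E\bar H=\bar\chi h_1$. By (C.4), changing one pair $(\Omega_i,\Theta_i)$ changes $\bar H$ by at most $CK'/t$ in $\|\cdot\|_*$. The Efron–Stein inequality, applied to each coordinate in an orthonormal basis, gives
$$\mathbb E\|\bar H-\bar\chi h_1\|_*^2\le CK'^2/t .$$

Also $\|\bar\chi h_2\|_*\le Ce^{-l/4}\|h_2\|_{W,2}$. Altogether,
$$\mathbb E\|h^\sharp\|_*^2\le Ce^{-l/2}\big(\|h_2\|_{W,2}^2+K^2/\lambda+K^2/t\big). \tag{C.5}$$

**Step 3: Solo probes.** Given $h^\sharp$, the $t$ probe values are i.i.d. with mean $\int h^\sharp g$. At service time $s$, only the terms $F_{\zeta_uh^\sharp}$ with $|s-u|\le4$ can be nonzero. By Lemma 3.1 and $g\le2e^{-s/2}$, each probe value has second moment at most $C\|h^\sharp\|_*^2$. Hence
$$\mathbb E\Big(Y^\sharp-\int h^\sharp g\Big)^2\le\frac Ct\,\mathbb E\|h^\sharp\|_*^2 .$$

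Combining this with (C.1), (C.3) and (C.5), and then using (4), the root-mean-square error is at most
$$
Ce^{-l/4}\Big(\|h_0\|_1+\frac K{\sqrt{\lambda t}}+\frac Kt+\frac{\|h_2\|_{W,2}}{\sqrt t}\Big)\le Ce^{-l/4}\,\frac Mn\Big(1+\sqrt{\frac Tt}+\frac{\sqrt n}t\Big).
$$
By (H), $\sqrt n\le T^{1-\gamma}$. Each term in the last bracket is therefore at most $(T/t)^{1-\gamma}$.

**Step 4: Duration.** The bursts take at most $Lt$ time. The probability that a job remains $y$ time units after the last burst is at most $C\lambda e^{-y/2}$, so the first clearing has mean duration at most $C\log2\lambda$. Each solo probe lasts at least two time units and has mean duration at most $C$. □
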